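# Subdivision Makes Linear Pre-aggregation Lossless on Triangulated Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplicial-aware neural network (SaNN) with sum aggregation multiplies constant vectors by incidence matrices before training and applies a nonlinearity only afterwards. We ask whether what it loses in this way can be recovered by subdividing the input, without changing the model. On closed manifolds of every dimension $d\ge2$, it can. We give a canonical subdivision, between the first and second barycentric subdivisions, on which SaNN is exactly as powerful as the simplicial Weisfeiler-Lehman (SWL) test. For surfaces, the second barycentric subdivision also works. SaNN then determines the triangulated universal cover, so it identifies every simply connected triangulated manifold, including spheres that the SWL test confuses before subdivision. Both hypotheses are needed. Without subdivision, SaNN is strictly weaker than the SWL test on manifolds. If three facets may share a ridge, no symmetric subdivision rule closes the gap.

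## 1 Introduction

Message passing simplicial networks alternate between aggregation and nonlinear transformation, and they attain the expressive power of the SWL test (Bodnar et al., 2021). SaNN (Gurugubelli & Chepuri, 2024) performs all aggregation first, which makes training much cheaper. Its authors state that it matches the SWL test when its aggregators are injective, and they propose sums as a concrete choice. Repeated sums are not injective, however, so that guarantee does not cover the concrete model.

Sum-based SaNN differs from its graph predecessors in using several incidence matrices that do not commute. Their products depend on the triangulation, and a triangulation can be refined without changing the space. This suggests a question: *can subdivision do the work of the nonlinearities that SaNN leaves out?* We show that the answer depends on whether the complex branches.

**Contributions:**

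- We show that on a suitable subdivision $\mathcal K^+$ of a manifold $\mathcal K$, a linear combination of SaNN features follows any single prescribed route through $\mathcal K$ and reports the local structure at its end. No labels, orientations or random features are supplied.
- We determine the resulting expressive power. On connected closed $d$-manifolds, for every $d\ge2$,
$$\text{SaNN on }\mathcal K\;<\;\text{SWL on }\mathcal K\;<\;\text{SaNN on }\mathcal K^+\;=\;\text{SWL on }\mathcal K^+ .$$
The last two see exactly the universal cover and the number of facets.
- We construct two complexes, with every ridge in two or three facets, that the SWL test distinguishes and SaNN confuses under every symmetric subdivision rule.

**Related Works:** The closest analysis of linear pre-aggregation is that of Chen et al. (2021). They show that graph-augmented MLPs can distinguish almost all graphs but fall short of the WL test in the worst case. Precomputed models with stronger worst-case guarantees use nonlinear preprocessing. Černý (2025) counts walks colored by rounds of color refinement, and the guarantee for HOPSE (Bernárdez et al., 2025) assumes an encoder as strong as the WL test. Our guarantee holds for every manifold and uses only sums.

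Eitan et al. (2025) show that higher-order message passing cannot separate equally large complexes with a common cover. We prove that on subdivided manifolds this is the only obstruction, even for linear aggregation. Recent positive results in dimension two use second-order tests: these identify planar graphs (García et al., 2026) and, given the rotation structure, the type of a surface (arXiv:2612.49433). Ballester et al. (2025) and Schmidt et al. (2026) use subdivisions to test the robustness of trained models. We use them as a source of expressive power.

Three ideas are borrowed. Describing a triangulation by its flags is classical (Tits, 1981; Dress, 1987). The commutator step in Appendix A is modeled on the control of a spin chain from one end (Burgarth et al., 2009). Appendix D uses the parity gadget of Cai et al. (1992).

## 2 Background

**Manifolds and Flags:** Throughout, $d\ge2$. A *$d$-manifold* is a finite simplicial complex whose vertex links are piecewise linear $(d-1)$-spheres. Its $d$-simplices are *facets*, and its $(d-1)$-simplices are *ridges*. The *degree* of a vertex is the number of facets containing it. To *star* a simplex is to subdivide it stellarly at a new vertex.

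A *flag* is a chain $\phi=(\sigma_0\subset\dots\subset\sigma_d)$ with $\dim\sigma_i=i$. Flags are the facets of the barycentric subdivision $\operatorname{sd}\mathcal K$. Exactly one other flag differs from $\phi$ only in $\sigma_i$, and we denote it by $\phi r_i$. A word $w$ in the involutions $r_0,\dots,r_d$ acts on functions by $(wf)(\phi)=f(\phi w)$.

Let $m(\phi)$ be the number of facets of $\mathcal K$ containing $\sigma_{d-2}$. For $i<j$, the cycle through $\phi$ that alternates $r_i$ and $r_j$ has length
$$4\ \text{ if } j\ge i+2,\qquad 6\ \text{ if } j=i+1<d,\qquad 2m(\phi)\ \text{ if } (i,j)=(d-1,d). \tag{1}$$
The *view* from $\phi$ is the function $w\mapsto m(\phi w)$.

**SaNN with Sums:** Let $\mathbf B_k$ be the unoriented incidence matrix between the $(k-1)$-simplices and the $k$-simplices of a complex $\mathcal X$. In this paper, SaNN means the architecture in Section 4.1 of Gurugubelli & Chepuri (2024), with constant input:
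$$\mathbf X_k^{(0)}=\mathbf 1,\qquad \mathbf X_k^{(t+1)}=\big[\mathbf B_{k+1}\mathbf B_{k+1}^{\mathrm T}\mathbf X_k^{(t)},\ \mathbf B_k^{\mathrm T}\mathbf B_k\mathbf X_k^{(t)},\ \mathbf B_k^{\mathrm T}\mathbf X_{k-1}^{(t)},\ \mathbf B_{k+1}\mathbf X_{k+1}^{(t)}\big].$$
The embedding of a simplex is an injective function of its rows in $\mathbf X_k^{(0)},\dots,\mathbf X_k^{(T)}$. SaNN *distinguishes* two complexes if their histograms of embeddings differ for some $k$ and some depth $T$.

An *operator of length $T$* is a linear combination of products of at most $T$ matrices $\mathbf B_k$ or $\mathbf B_k^{\mathrm T}$. Let $\mathcal S_T$ be the span of the vectors obtained by applying such operators to the all-ones vectors. Every vector in $\mathcal S_T$ is a linear combination of feature columns of depth at most $T$. Every such column lies in $\mathcal S_{2T}$.

**The SWL Test:** A partition of the simplices is *equitable* if any two simplices in one class have equally many boundary simplices, and equally many co-boundary simplices, in each class. The stable SWL coloring is the coarsest equitable partition. Upper and lower neighbors add nothing, since they are reached by two incidence steps. Two complexes are compared by coloring their disjoint union. SaNN features are constant on the classes of any equitable partition, so SaNN is never more powerful than the SWL test on the same input.

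## 3 The Proposed Subdivision

**Construction:** We obtain $\mathcal K^+$ from $\operatorname{sd}\mathcal K$ in two steps.

1. Star every facet $\phi$. Call the new vertex $c_\phi$ the *center* of $\phi$.
2. Star every ridge of $\operatorname{sd}\mathcal K$ that contains a vertex of $\mathcal K$. These are the ridges between $\phi$ and $\phi r_i$ with $i\ge1$.

Starring the remaining simplices of $\operatorname{sd}\mathcal K$ in order of decreasing dimension would produce $\operatorname{sd}^2\mathcal K$. In particular, the centers are also vertices of $\operatorname{sd}^2\mathcal K$.

**A Multiplication Hidden in the Sums:** The matrix $\mathbf V_k=\mathbf B_1\cdots\mathbf B_k/k!$ is the incidence matrix between vertices and $k$-simplices. Let $\mathbf D$ be the diagonal matrix of vertex degrees.

**Property 1.** *On every $d$-manifold, $\ \mathbf D=2\mathbf V_{d-1}\mathbf V_{d-1}^{\mathrm T}-(d-1)\mathbf V_d\mathbf V_d^{\mathrm T}$.*

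This is the double count behind the simplest Dehn-Sommerville relation. Count the pairs (ridge $\subset$ facet) in which the ridge contains the vertices $u$ and $v$. Each such ridge lies in two facets. Each facet through $u$ and $v$ has $d-1$ such ridges if $u\ne v$, and $d$ if $u=v$.

Thus SaNN can multiply a feature by the degree. By Lagrange interpolation, the coordinate projection $\mathbf P_j$ onto the vertices of degree $j$ is a polynomial in $\mathbf D$. If there are $\nu$ distinct degrees, $\mathbf P_j$ is an operator of length $2d\nu$.

**Computational Complexity:** The subdivision replaces each facet by $(d^2+1)(d+1)!$ facets, which is 30 for a surface. It involves no choices, so permutation equivariance is preserved. The model is unchanged, and its number of feature columns still grows exponentially with depth.

## 4 Theoretical Characterization

In the next three theorems, $\mathcal X$ and $\mathcal X'$ denote $\mathcal K^+$ and $\mathcal K'^+$. When $d=2$, they may instead denote $\operatorname{sd}^2\mathcal K$ and $\operatorname{sd}^2\mathcal K'$. The first theorem says that every entry of the view is a linear function of the features.

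**Theorem 4.1.** *Let $\mathcal K$ be a $d$-manifold, possibly disconnected, with all degrees at most $q$. Let $w$ be a word of length $t$. The vector on the vertices of $\mathcal X$ that equals $m(\phi w)$ at each center $c_\phi$, and zero elsewhere, lies in $\mathcal S_T$ for $T=C_d\,q\,(t+1)$. The constant $C_d$ depends only on $d$.*

The proof is in Appendix A. A feature column adds up many walks, and the task is to cancel all but one. On $\mathcal K^+$, Property 1 yields the operators $r_0$ and $r_0+\dots+r_d$, and commutators then produce each $r_i$. On $\operatorname{sd}^2\mathcal K$, nothing marks $r_0$. There we first obtain the sum over a route and its mirror image, and then choose routes whose mirror images return to the start.

**Theorem 4.2.** *For connected $d$-manifolds $\mathcal K$ and $\mathcal K'$, the following are equivalent.*

1. *SaNN does not distinguish $\mathcal X$ and $\mathcal X'$.*
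2. *The SWL test does not distinguish $\mathcal X$ and $\mathcal X'$.*
3. *$\mathcal K$ and $\mathcal K'$ have equally many facets and simplicially isomorphic universal covers.*
4. *$\mathcal K$ and $\mathcal K'$ have a common finite simplicial cover with the same number of sheets over each.*

We prove this in Appendix B. It shows that after subdivision, interleaving nonlinearities with the aggregation separates no further pair of manifolds. The next theorem compares SaNN with message passing on the original triangulation.

**Theorem 4.3.** *Let $\mathcal K$ and $\mathcal K'$ be connected $d$-manifolds. SaNN distinguishes $\mathcal X$ and $\mathcal X'$ if the SWL test distinguishes $\mathcal K$ and $\mathcal K'$. It also does so if $\mathcal K$ is simply connected and not isomorphic to $\mathcal K'$. In contrast, for every $d\ge2$ there are two non-isomorphic triangulated $d$-spheres that the SWL test does not distinguish.*

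The proof is in Appendix C. The spheres arise from gluing two copies of a chiral ball in two different ways.

### 4.1 Necessity of the Hypotheses

A *symmetric subdivision rule* $R$ is a triangulation of the $d$-simplex that is invariant under all permutations of its vertices. Inserting it into every facet of a pure $d$-complex $\mathcal K$ gives a subdivision $R(\mathcal K)$. Examples are $\mathcal K^+$ and all iterated barycentric subdivisions.

**Theorem 4.4.** *For every $d\ge2$:*

*(a) There are two connected $d$-manifolds that the SWL test distinguishes and SaNN does not.*

*(b) There are two connected pure $d$-complexes $\mathcal K_0,\mathcal K_1$, with every ridge in two or three facets, that the SWL test distinguishes, such that SaNN does not distinguish $R(\mathcal K_0)$ and $R(\mathcal K_1)$ for any symmetric subdivision rule $R$.*

Both parts follow from one construction in Appendix D. It hides a bit in the way two halves are glued, and reading that bit requires a product of two signals.

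**Remark 1.** *One barycentric subdivision does not let a flag read its view. There is a triangulated 2-sphere $\mathcal K$ with two flags that have different views but identical SaNN features, at all depths, as facets of $\operatorname{sd}\mathcal K$.* See Appendix E.

### 4.2 Further Properties

**Topological invariants:** By Theorem 4.2, the SaNN histogram of $\mathcal X$ determines every invariant of a connected manifold that is multiplied by $n$ under $n$-sheeted covers. Examples are the simplicial volume and the $\ell^2$-Betti numbers.

**Attributes:** Suppose the $k$-simplices of $\mathcal K$ carry a real attribute. Place it at their barycenters in $\mathcal K^+$, as an extra input channel $x$ that vanishes elsewhere. Then $\mathbf P_{d^2+1}\mathbf B_1\mathbf B_1^{\mathrm T}x$ gives each center $c_\phi$ the attribute of the $k$-simplex of $\phi$. Appendix A.1 realizes each $r_i$ as an operator, so the attribute at the end of every route is also a linear function of the features.

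## 5 Conclusions

Sum-based SaNN is weaker than the SWL test, even on manifolds. A subdivision that enlarges the input by a factor depending only on $d$ removes the whole gap on manifolds, while no symmetric subdivision does so once three facets may share a ridge. These results concern expressive power, and our depth bounds exceed the two or three hops used in practice. We leave open whether plain iterated barycentric subdivision suffices for $d\ge3$, and whether one barycentric subdivision suffices for the histograms of surfaces.

## A Proof of Theorem 4.1

Call an operator *short* if its length is at most $q$ times a constant depending only on $d$.

### A.1 The subdivision $\mathcal K^+$

**Degrees.** Each flag has $d$ starred ridges, each cut into $d$ pieces, and one unstarred ridge. Hence a center has degree $d^2+1$. The new vertex of a starred ridge has degree $2d$.

A vertex of $\operatorname{sd}\mathcal K$ lies in at least four flags, and in at least $(d-1)^2+1$ facets inside each. Its degree is therefore at least $4(d-1)^2+4>d^2+1>2d$. This degree depends only on the dimension of the corresponding simplex of $\mathcal K$ and the number of facets containing that simplex. So there are at most $(d+1)q+2$ distinct degrees.

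It follows that $\mathbf P=\mathbf P_{d^2+1}$ and $\mathbf P_{2d}$ are short, and that they project exactly onto the centers and the ridge vertices. We identify functions on centers with functions on flags, so that $\mathbf P$ serves as the identity.

**Two sums.** Stepping from a center to an adjacent ridge vertex and then to an adjacent center gives
$$\mathbf P\,\mathbf B_1\mathbf B_1^{\mathrm T}\,\mathbf P_{2d}\,\mathbf B_1\mathbf B_1^{\mathrm T}\,\mathbf P=d+r_1+\dots+r_d. \tag{2}$$

Let $n_\phi(\tau)$ be the number of facets of $\mathcal K^+$ containing both $c_\phi$ and the simplex $\tau$. The $(\phi,\psi)$ entry of $\mathbf P\mathbf V_d\mathbf B_d^{\mathrm T}\mathbf B_d\mathbf V_d^{\mathrm T}\mathbf P$ is $\sum_\pi n_\phi(\pi)n_\psi(\pi)$, summed over the ridges $\pi$ of $\mathcal K^+$. For $\phi=\psi$, this is a constant $\kappa_d$, since all flags are subdivided alike. For $\phi\ne\psi$, it counts the ridges of $\mathcal K^+$ that separate $\phi$ from $\psi$. Thus
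$$\mathbf P\mathbf V_d\mathbf B_d^{\mathrm T}\mathbf B_d\mathbf V_d^{\mathrm T}\mathbf P=\kappa_d+r_0+d(r_1+\dots+r_d). \tag{3}$$
By (2) and (3), both $r_0$ and $r_0+\dots+r_d$ are short.

**Separating the involutions.** Suppose $r_0,\dots,r_i$ are short, with $i\le d-2$. Then $h=r_{i+1}+\dots+r_d$ is short, and so is $z=r_ih-hr_i$. Put $u=r_ir_{i+1}$. By (1), $r_i$ commutes with $r_j$ for $j\ge i+2$, and $u^3=1$. Hence $z=u-u^{-1}$ and $z^2=u+u^{-1}-2$, which gives
$$r_{i+1}=r_iu=\tfrac12\,r_i\,(2+z+z^2).$$
By induction, $r_0,\dots,r_{d-1}$ are short. Subtracting them from the total shows that $r_d$ is short.

**Reading $m$.** The matrix $\mathbf J=\frac12\mathbf B_{d-1}\mathbf B_d$ is the incidence matrix between $(d-2)$-simplices and facets. The value of $\mathbf P\mathbf V_d\mathbf J^{\mathrm T}\mathbf J\mathbf 1$ at $c_\phi$ is $\sum_\rho n_\phi(\rho)\,n(\rho)$. Here $\rho$ runs over the $(d-2)$-simplices of $\mathcal K^+$ in the closed flag $\phi$, and $n(\rho)$ is the number of all facets containing $\rho$. There are three cases.

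- If $\rho$ contains $c_\phi$, then $n(\rho)=n_\phi(\rho)$.
- If $\rho$ contains a ridge vertex but not $c_\phi$, then $n(\rho)=2n_\phi(\rho)$.
- Otherwise $\rho$ is a simplex of $\operatorname{sd}\mathcal K$. Then $n_\phi(\rho)=2$, and $n(\rho)$ is twice the corresponding length in (1).

The sum is therefore $8m(\phi)$ plus a constant depending only on $d$. Subtracting a multiple of $\mathbf P\mathbf 1$ and dividing by 8 gives $m$. Applying $t$ short operators gives $wm$. ∎

### A.2 The second barycentric subdivision of a surface

Put $\mathcal L=\operatorname{sd}\mathcal K$ and $\mathcal X=\operatorname{sd}\mathcal L$. The triangles of $\mathcal X$ are the flags of $\mathcal L$. Write $\alpha,\beta,\gamma$ for the involutions that change the vertex, edge and triangle of a flag of $\mathcal L$, and put $\delta=\alpha\gamma=\gamma\alpha$. The symbols $r_i$ continue to refer to $\mathcal K$.

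In $\mathcal X$, the edge barycenters of $\mathcal L$ have degree 4, the centers have degree 6, and the vertices of $\mathcal L$ have degree at least 8. There are $O(q)$ distinct degrees. So the following operators are short:
$$s=\mathbf B_2^{\mathrm T}\mathbf B_2-3=\alpha+\beta+\gamma,$$
$$E=\mathbf V_2^{\mathrm T}\mathbf P_4\mathbf V_2=(1+\delta)(1+\alpha),\qquad F=\mathbf V_2^{\mathrm T}\mathbf P_6\mathbf V_2=(1+\beta)(1+\alpha+\alpha\beta).$$
Here $E$ and $F$ are the sums over the groups $\langle\alpha,\gamma\rangle$ and $\langle\alpha,\beta\rangle$. The operator $\delta-\beta=E-s-1$ is also short.

Let $f$ assign to a flag of $\mathcal L$ the degree in $\mathcal L$ of its vertex. Then $\beta f=\gamma f=f$. Also $f\in\mathcal S_4$, because $\mathbf V_2^{\mathrm T}\mathbf V_2\mathbf 1=10+2f$.

**Lemma A.1.** *For every word $g$ of length $n$ in $\alpha,\beta,\gamma$, the vector $(1+\beta)gf$ lies in $\mathcal S_{O(q(n+1))}$.*

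*Proof.* Call $x$ *good* if $(1+\beta)x$ and $(1+\delta)x$ lie in some $\mathcal S_T$. Call it *very good* if $x$ and $\alpha x$ are both good. Each step below increases $T$ by $O(q)$.

Direct expansion gives
$$(1+\delta)\beta=(2+\delta-\beta)(1+\beta)-(1+\delta),\qquad (1+\beta)\delta=(2+\beta-\delta)(1+\delta)-(1+\beta).$$
So if $x$ is good, then $\beta x$ and $\delta x$ are good.

Let $x$ be very good. Then $\alpha x$ is very good, and so is $\delta x$, since $\delta$ commutes with $\alpha$. The identities
$$(1+\beta)\alpha\beta=(\tfrac12F-1)(1+\beta)-(1+\beta)\alpha,\qquad (1+\delta)\alpha\beta=(\tfrac12E-1)(1+\delta)\beta$$
show that $\alpha\beta x$ is good, so $\beta x$ is very good. Hence very good vectors are preserved by $\alpha$, $\beta$ and $\gamma=\alpha\delta$.

Finally, $f$ is very good. Indeed, $\delta f=\alpha f=(s-2)f$, $\ \delta\alpha f=f$, and $\beta\alpha f=(s-1)\alpha f-f$. ∎

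Applying $\frac12\mathbf P_6\mathbf V_2$ to the vector in Lemma A.1 gives the function on centers
$$c_\phi\mapsto\sum_\eta f(\eta g), \tag{4}$$
where $\eta$ runs over the six flags of $\mathcal L$ in the triangle $\phi$.

Such a flag is an ordering $(u_0,u_1,u_2)$ of the vertices of $\phi$, with vertex $u_0$ and edge $u_0u_1$. Put $t_0=\alpha\beta\gamma\beta\alpha$, $t_1=\beta\gamma\beta$ and $t_2=\gamma$. The word $t_j$ replaces $u_j$ by the vertex across the opposite edge and keeps the other two positions.

Each vertex of $\mathcal L$ has a *type*, the dimension of the simplex of $\mathcal K$ it represents. Replacing the vertex of type $i$ takes $\phi$ to $\phi r_i$ and preserves types. The vertices of $\phi$ of types $0,1,2$ have degrees $2m(\phi),4,6$ in $\mathcal L$.

For $w=r_{j_1}\cdots r_{j_n}$, take $g=t_{j_1}\cdots t_{j_n}$, and let $\bar w$ be $w$ with the letters $r_1$ and $r_2$ exchanged. The four orderings in which $u_0$ has type 1 or 2 contribute $4+4+6+6$ to (4). The other two follow $w$ and $\bar w$. So (4) equals
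$$20+2m(\phi w)+2m(\phi\bar w). \tag{5}$$
We can remove the constant using $\mathbf P_6\mathbf 1$. The empty word then gives $m(\phi)$.

Now let $v$ be any word of length $t$. Appending $r_1$ does not change $m(\phi v)$, so assume that $v$ has even length. Since $(r_0r_1)^3=(r_0r_2)^2=1$, the permutation $v$ is a product of $O(t)$ factors $r_0r_1$ and $r_0r_2$. Form $w$ by replacing these factors with $(r_0r_1)^4$ and $(r_0r_2)^3$, respectively.

Then $w$ acts as $v$. The word $\bar w$ is a product of copies of $(r_0r_2)^4$ and $(r_0r_1)^3$, so it acts as the identity. Thus (5) equals $20+2m(\phi v)+2m(\phi)$, and we obtain $m(\phi v)$ at depth $O(q(t+1))$. ∎

## B Proof of Theorem 4.2

The following lemma is classical in substance (Tits, 1981; Dress, 1987). We include a proof.

**Lemma B.1.** *Let $\mathcal M,\mathcal M'$ be the universal covers of two connected $d$-manifolds. If flags $\phi$ of $\mathcal M$ and $\phi'$ of $\mathcal M'$ have the same view, then some isomorphism $\mathcal M\to\mathcal M'$ takes $\phi$ to $\phi'$.*

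*Proof.* Let $Z$ be the 2-skeleton of the cell decomposition dual to $\operatorname{sd}\mathcal M$. Its vertices are the flags, its edges join $\psi$ to $\psi r_i$, and its 2-cells are bounded by the cycles in (1). It is simply connected because $\mathcal M$ is. Define $Z'$ likewise.

Form the connected graph on the pairs $(\phi w,\phi'w)$ in which $(\psi,\psi')$ is joined to $(\psi r_i,\psi' r_i)$. It covers the 1-skeleta of both $Z$ and $Z'$. The views agree, so by (1) each alternating cycle has the same length as both of its projections. Attaching 2-cells along these cycles gives a connected cover of $Z$ and of $Z'$. Both projections are therefore bijective.

Hence $\phi w\mapsto\phi'w$ is a bijection of flags that commutes with every $r_i$. Since links are spheres, the $k$-simplices correspond to the orbits of $\langle r_i:i\ne k\rangle$. Two simplices are incident exactly when their orbits meet. So the bijection comes from an isomorphism. ∎

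**(1)⇒(3).** Apply Theorem 4.1 to $\mathcal K\sqcup\mathcal K'$, so that the same linear combinations serve both complexes. The spaces $\mathcal S_T$ increase within a finite-dimensional space. Fix $T$ for which $\mathcal S_T$ is largest.

The embedding of a vertex at depth $T$ then determines whether it is a center, since $m>0$. For a center, it also determines the entire view. Equal histograms therefore give equally many flags, hence equally many facets, and a flag of $\mathcal K$ and a flag of $\mathcal K'$ with the same view. Lifting to a cover preserves views, so Lemma B.1 applies.

**(3)⇒(4).** Identify both universal covers with $\mathcal M$. An automorphism of $\mathcal M$ that fixes one flag fixes all flags, so $\operatorname{Aut}\mathcal M$ acts freely on flags. Both deck groups have finitely many orbits on flags, and so have finite index in $\operatorname{Aut}\mathcal M$. The quotient of $\mathcal M$ by their intersection is a common finite cover. The numbers of sheets agree because the numbers of facets do.

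**(4)⇒(2).** This is the criterion of Eitan et al. (2025). The subdivision of the common cover covers both $\mathcal X$ and $\mathcal X'$, say with $n$ sheets. A covering is bijective on the boundary and co-boundary of each simplex, so it preserves SWL colors. The histogram of the cover is thus $n$ times that of $\mathcal X$ and also $n$ times that of $\mathcal X'$.

**(2)⇒(1).** This was noted in Section 2. ∎

## C Proof of Theorem 4.3

Suppose SaNN does not distinguish $\mathcal X$ and $\mathcal X'$. By Theorem 4.2(4) and the covering argument above, the SWL test does not distinguish $\mathcal K$ and $\mathcal K'$. If $\mathcal K$ is simply connected, then by Theorem 4.2(3) it covers $\mathcal K'$ with one sheet, so the two are isomorphic.

It remains to construct the spheres. Let $\mathfrak S$ and $\mathfrak A$ be the symmetric and alternating groups on $d+1$ letters. Since $d\ge2$, the group $\mathfrak A$ is transitive on the faces of each dimension of a $d$-simplex. The *valence* of a vertex is its number of neighbors.

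**Lemma C.1.** *There is a triangulated $d$-sphere $\mathcal P$ with an action of $\mathfrak S$ and facets $\Delta,\Lambda$ such that:*

1. *$\mathfrak S$ permutes the vertices of $\Delta$ in the standard way.*
2. *The facets $\Delta$ and $g\Lambda$, for $g\in\mathfrak S$, are pairwise disjoint, and no edge joins two of them.*
3. *The vertices of $\Delta$ have a common valence $D$, which exceeds three times every other valence.*

*Proof.* Start with the boundary of a $(d+1)$-simplex, with $\mathfrak S$ permuting the vertices of one facet $\Delta$. In each round, star all facets except $\Delta$.

After $d+1$ rounds, some facet has one vertex from each round. An element of $\mathfrak S$ that preserves this facet fixes its vertices, and so is the identity. After $d+1$ further rounds, this facet contains a facet $\Lambda$ in its interior. The images $g\Lambda$ lie in the interiors of distinct earlier facets, all disjoint from $\Delta$. This gives the second property.

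Finally, repeatedly star the facets that share a ridge with $\Delta$. This increases the valences on $\Delta$ without bound, while all other valences stay bounded. ∎

Let $\mathcal B$ be the ball obtained from $\mathcal P$ by starring $g\Lambda$ for all $g\in\mathfrak A$ and deleting the interior of $\Delta$. The group $\mathfrak A$ acts on $\mathcal B$.

**Lemma C.2.** *Every automorphism of $\mathcal B$ induces an even permutation on $\partial\Delta$.*

*Proof.* Restore $\Delta$, and let the automorphism induce $g$. It agrees with $g$ on $\Delta$. Moving across ridges, it agrees with $g$ on every facet of $\mathcal P$ other than the $h\Lambda$, because these disjoint facets do not disconnect the sphere. So it sends the vertices of $\Lambda$ to those of $g\Lambda$, as $g$ does. Starring raises valences by one, so $g\Lambda$ must be starred, and $g$ is even. ∎

Glue two copies of $\mathcal B$ along $\partial\Delta$, once by the identity and once by a transposition. This gives two $d$-spheres. An isomorphism between them would preserve $\partial\Delta$, which carries the largest valences. It would therefore restrict to two automorphisms of $\mathcal B$ of opposite parity, contradicting Lemma C.2.

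Now partition the simplices of both spheres according to their $\mathfrak A$-orbit in $\mathcal B$. On $\partial\Delta$, the orbit depends only on the dimension, so the gluing map affects no incidence count between classes. The partition is equitable, and each class has the same size in both spheres. Hence the SWL test does not distinguish them. ∎

## D Proof of Theorem 4.4

### D.1 Construction

We build a *fork* from three copies $\mathcal P_0,\mathcal P_+,\mathcal P_-$ of the sphere in Lemma C.1. It comes with a group $A$ of automorphisms and an involution $\tau$ that normalizes $A$.

- **For (a).** For each even $g$, delete the interior of $g\Lambda$ from $\mathcal P_0$ and $\mathcal P_+$ and identify the two boundaries. For each odd $g$, do the same with $\mathcal P_0$ and $\mathcal P_-$. The result is a manifold on which $\mathfrak S$ acts, with odd elements exchanging $\mathcal P_+$ and $\mathcal P_-$. Let $A=\mathfrak A$, and let $\tau$ be a transposition.
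- **For (b).** Delete the interior of $\Lambda$ from all three copies and identify the three boundaries. Let $A$ be trivial, and let $\tau$ exchange $\mathcal P_+$ and $\mathcal P_-$ and fix $\mathcal P_0$.

In both cases, also delete the interiors of the three copies of $\Delta$. This leaves three *rims*, each a copy of $\partial\Delta$. Call the rim of $\mathcal P_0$ the *stem* and the other two the *prongs*.

Let $\Gamma$ be the graph with ten vertices $x^{bc},y^b,z^b,o^b$, for $b,c\in\mathbb F_2$, in which $x^{bc}$ is adjacent to $y^b$, $z^c$ and $o^{b+c}$. Take one fork for each vertex. For each edge, identify a rim of one fork with a rim of the other by the identity of $\partial\Delta$. At all four $x^{bc}$, assign the three rims to the $y$-, $z$- and $o$-neighbor in the same way. At the other vertices, use the prongs.

Call the result $\mathcal Q_0$. It has six free stems: the *inputs* at $y^b,z^b$ and the *outputs* $O^b$ at $o^b$. Form $\mathcal Q$ by closing the inputs at $y^0,z^0$ with cones and those at $y^1,z^1$ with single facets.

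For $\varepsilon\in\mathbb F_2$, let $\mathcal K_\varepsilon$ consist of two copies of $\mathcal Q$, with $O^b$ in the first identified with $O^{b+\varepsilon}$ in the second. By Lemma C.1(2), these gluings produce simplicial complexes. In case (a) they are connected manifolds. In case (b) they are connected and pure, and every ridge lies in two or three facets.

### D.2 SaNN does not distinguish them

In case (b), apply $R$ to every piece throughout this subsection. The group $A$ acts on all forks simultaneously, and we consider only $A$-invariant functions on simplices.

For such a function on a fork, $\tau$ leaves the values on the stem unchanged and exchanges the values on the prongs. In case (b) this is immediate. In case (a) it holds because the values on a rim depend only on dimension.

The element $(u,v)\in\mathbb F_2^2$ acts on $\Gamma$ by
$$x^{bc}\mapsto x^{b+u,\,c+v},\qquad y^b\mapsto y^{b+u},\qquad z^b\mapsto z^{b+v},\qquad o^b\mapsto o^{b+u+v}.$$
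Carry each fork to its image by the identity or by $\tau$, whichever respects the edges of $\Gamma$. By the preceding paragraph, this defines a linear action $\lambda$ of $\mathbb F_2^2$ on the invariant functions on $\mathcal Q_0$.

Let $\mathbf M$ be any of the matrices $\mathbf B_k,\mathbf B_k^{\mathrm T}$. On $\mathcal Q_0$, it is the sum of its versions on the forks minus the sum of its versions on the shared rims. The action permutes these summands, so it commutes with $\mathbf M_{\mathcal Q_0}$. Hence so does
$$\Pi=\tfrac14\sum_{u,v}(-1)^{u+v}\lambda(u,v).$$
We use two facts.

- $\Pi$ annihilates the all-ones vectors and all functions supported on the inputs. For the latter, $\lambda(0,1)$ fixes functions supported on the $y$-inputs, and $\lambda(1,0)$ fixes those supported on the $z$-inputs.
- The restriction of $\Pi f$ to $O^b$ is $\frac12(f|_{O^b}-f|_{O^{b+1}})$.

Let $W$ be the space of invariant functions $f$ on $\mathcal Q$ with $\Pi(f|_{\mathcal Q_0})=0$. It contains the all-ones vectors. Each $f\in W$ has equal values on the two outputs. Placing $f$ on both copies of $\mathcal Q$ therefore defines a function $f_\varepsilon$ on $\mathcal K_\varepsilon$, for either $\varepsilon$.

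On $\mathcal Q_0$, the function $\mathbf M_{\mathcal Q}f$ differs from $\mathbf M_{\mathcal Q_0}(f|_{\mathcal Q_0})$ only on the inputs. Hence $\mathbf M_{\mathcal Q}f\in W$. Let $e$ equal $\mathbf M_{\mathcal Q}f-\mathbf M_{O^b}(f|_{O^b})$ on each output $O^b$, and zero elsewhere. It has equal values on the two outputs, so $e\in W$. For either gluing, $e$ is the contribution that the outputs receive from the other copy of $\mathcal Q$. Thus
$$\mathbf M_{\mathcal K_\varepsilon}f_\varepsilon=(\mathbf M_{\mathcal Q}f+e)_\varepsilon .$$
By induction, every feature column has the form $f_\varepsilon$, with $f\in W$ independent of $\varepsilon$. The two histograms agree at every depth.

### D.3 The SWL test distinguishes them

Call a set of vertices of $\mathcal K_0\sqcup\mathcal K_1$ *definable* if it is a union of stable color classes. Definable sets include those specified by a valence, and they are closed under Boolean operations and taking neighbors. It suffices to find a nonempty definable set contained in $\mathcal K_0$.

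A rim vertex has valence $D$ if its rim is closed by a facet, $D+1$ if it is coned, and $2D-d$ if it is shared. These numbers are distinct, and all other valences are less than $D$. Deleting the rim vertices leaves the isolated cone points and one connected component for each fork, which we call its *interior*.

Call a set $U$ of forks definable if the union of their interiors is. Then the set $N[U]$ of forks equal or adjacent to a member of $U$ is definable. To obtain it, pass to the neighboring rim vertices, and then repeatedly to neighboring interior vertices.

The following sets of forks, taken over all four copies of $\mathcal Q$, are therefore definable:

- $U_0=\{y^0,z^0\}$, the forks with a coned rim;
- $U_1=\{y^1,z^1\}$, the forks with a rim closed by a facet;
- $U_2=N[U_0]\cap N[U_1]=\{x^{01},x^{10}\}$;
- $U_3=N[U_2]\setminus(U_0\cup U_1\cup U_2)=\{o^1\}$.

The rim vertices all of whose interior neighbors lie in forks of $U_3$ form a definable set. Such vertices exist exactly where two copies of $o^1$ are glued to each other. This happens in $\mathcal K_0$ and not in $\mathcal K_1$. ∎

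## E Proof of Remark 1

Take vertices $v_i$, for $i\in\mathbb Z_6$, and the band of triangles $F_i=\{v_{i-1},v_i,v_{i+1}\}$. Close its two boundary triangles with copies of the disc $\mathcal B$ from Appendix C, attached so that the shift $v_i\mapsto v_{i+1}$ extends to an automorphism. This is possible because $\mathcal B$ has rotational symmetry. Call the resulting sphere $\mathcal K$, and put $\phi_i^\pm=(v_i,\ v_iv_{i\pm1},\ F_i)$.

If $\phi_0^+$ and $\phi_0^-$ had the same view, Lemma B.1 would give an automorphism taking one to the other. It would act on the band by $v_i\mapsto v_{-i}$, contradicting Lemma C.2.

On the facets of $\operatorname{sd}\mathcal K$, let $z$ equal $\pm1$ at $\phi_i^\pm$ and zero elsewhere. Since $\phi_i^+r_1=\phi_i^-$ and $\phi_i^+r_0r_2=\phi_{i+1}^-$, we have $r_1z=-z$ and $r_2z=-r_0z$. Hence
$$\mathbf B_2^{\mathrm T}\mathbf B_2z=(3+r_0+r_1+r_2)z=2z.$$
Every simplex of $\mathcal K$ occurs in equally many flags $\phi_i^+$ and $\phi_i^-$, so $\mathbf B_1\mathbf B_2z=0$.

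Thus the span of $z$ and $\mathbf B_2z$ is invariant under all $\mathbf B_k$ and $\mathbf B_k^{\mathrm T}$. It is orthogonal to the all-ones vectors, and therefore to every feature column $f$. Feature columns are invariant under the shift, so
$$0=\langle f,z\rangle=6\big(f(\phi_0^+)-f(\phi_0^-)\big).$$
The two flags have identical features. ∎
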